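# Optimal Context Length Is a Power of Training Compute: a Tight Law for Position-Weighted Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi et al. (2025) found that a longer context can raise the loss of a trained model even when the added tokens are relevant. We ask how much of this effect is forced on every training algorithm. We use their position-weighted multitask data, extended to arbitrary local rules and to decaying signal strengths. Up to subpolynomial factors, we determine the best achievable loss as a function of compute $C$, dataset size $D$ and context length $l$, (1) over all algorithms, and (2) over all algorithms that treat context positions symmetrically. Compute means bits of training state times training steps.

The second curve is U-shaped in $l$. For two-bit parity tasks with excess Bayes Risk $l^{-\gamma}$, and for $l\le C$, it is
$$l^{-\gamma}+D^{-\gamma/(1+\gamma)}+(l/C)^{\gamma/(2+\gamma)} .$$
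The compute-limited optimum is therefore $l=C^{1/(3+\gamma)}$. The lower bounds are unconditional and allow any number of epochs.

## 1 Introduction

An ideal predictor can only gain from seeing more of the past, but trained predictors can lose. Shi et al. (2025) observe a best context length that moves upward with the amount of training data. Uzunoglu et al. (2026) also report degradation from long training windows.

Shi et al. explain this by a balance between a falling **Bayes Risk** and a rising **Approximation Loss**. Their formal support for the rise is a nearest-neighbour upper bound that weakens with dimension. An upper bound cannot show that a loss must rise. **It therefore remained open whether a better architecture or optimizer could remove the effect, and what sets the location of the optimum.**

We answer both questions for the data model they introduced. A learner has to find out which distant tokens matter, and it must keep evidence about many wrong candidates while it searches. We determine the cost of this search and derive the scaling laws from it. **The contributions are:**

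- **The cost of finding dependencies (Theorem 1).** For a rule of leap $k$ and strength $\rho$ hidden among $n$ positions, the cost is $\min\{n^k,n/\rho^2\}$ bits. The costs of different tasks add.
- **A wall for every learner (Theorem 3).** We determine the minimax loss in $(C,D,l)$. Context beyond an explicit power of $C$ gives no polynomial gain.
- **An unavoidable optimal context length (Theorem 4).** For learners that treat positions symmetrically, context beyond that power does polynomial harm, even when every position is relevant. We determine the whole curve.

To our knowledge, Theorem 4 is the first tight result of this kind that does not fix an architecture or optimizer. Earlier work is discussed in Appendix F.

## 2 Assumptions and Deductions for Position-Weighted Tasks

### 2.1 Preliminaries

#### 2.1.1 Preliminary: Data

Fix a **rule** $g:\{\pm1\}^s\to[-1,1]$ that depends on all its arguments, exponents $\alpha>0$ and $\beta\ge0$, and an integer $B\ge4s$. Task $j=1,2,\dots$ has:

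- a frequency $p_j\asymp j^{-1-\alpha}$, where the $p_j$ are nonincreasing and sum to one;
- a strength $\rho_j=j^{-\beta/2}$;
- a tuple $S_j$ of $s$ distinct positions, its **needles**, with $j/B\le\max S_j\le Bj$.

We call $S=(S_j)$ a **source**. An example consists of a task $\tau\sim p$, independent uniform signs $x_1,x_2,\dots$, and a label $y\in\{\pm1\}$ with
$$\mathbb E[y\mid\tau=j,x]=\rho_j\,g(x_{S_j}).$$
Here $x_i$ is the token $i$ steps back. At context length $l$, only $(\tau,x_1,\dots,x_l,y)$ is visible. A dataset has $D$ independent examples. Put
$$\gamma=\alpha+\beta,\qquad u_j=p_j\rho_j^2\asymp j^{-1-\gamma}.$$

Write $g=\sum_A\hat g(A)\chi_A$, where $\chi_A(x)=\prod_{i\in A}x_i$. Call $A$ a Fourier set if $\hat g(A)\ne0$. The **leap** $k$ of $g$ is the least integer such that the Fourier sets can be ordered with each bringing at most $k$ new arguments (Abbe et al., 2023). Parity has leap $s$. Let
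$$\kappa=\min_r\sum_{A\ni r}\hat g(A)^2>0.$$

Implied constants depend only on $g,p,\beta,B$. Logarithms are natural.

#### 2.1.2 Preliminary: Loss Decomposition

A predictor is a family of functions $f_j:\{\pm1\}^l\to[-1,1]$. It gives the label $y$ probability $(1+yf_j(x))/2$. Let $\ell_j$ be the expected KL divergence from the true label law to this prediction on task $j$. The excess Cross-Entropy loss over the infinite-context Bayes model is
$$\mathcal L=\sum_jp_j\ell_j=\big[R_{Bayes}(l)-R_{Bayes}(\infty)\big]+L_{Approx}.$$
By Pinsker's inequality, with the $L^2$ norm over uniform $x$,
$$\ell_j\ge\tfrac12\|f_j-\rho_jg(x_{S_j})\|^2. \tag{1}$$

#### 2.1.3 Preliminary: Learners

A **learner** keeps a state of $N$ bits and takes $T$ steps, cycling through the dataset one example at a time. Each new state is an arbitrary function of the old state, the current example, the step number and an unlimited random seed. The predictor is a function of the final state and the seed. The learner may know $g$, the frequencies and the strengths.

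Its **compute** is $NT$. For a dense network in fixed precision, the state holds the weights, optimizer moments and gradient accumulators. Each example costs $\Omega(N)$ operations, so a lower bound on $NT$ is also a lower bound on training operations.

A learner is **order-blind** if permuting the $l$ positions in any dataset permutes the trained predictor in the same way, in distribution. An MLP with i.i.d. first-layer initialization, trained by SGD or Adam, is an example.

#### 2.1.4 Preliminary: Outlines

Sections 2.2 and 2.3 treat the two parts of the loss. Section 3 states the scaling laws, and Section 4 specializes them to the data of Shi et al. The remaining proofs are in Appendices A–E.

### 2.2 Bayes Risk with Context Length

If $j>Bl$, then task $j$ has an invisible needle, and (1) gives $\ell_j\ge\kappa\rho_j^2/2$. If $j\le l/B$, all its needles are visible. Predicting $f_j=0$ always gives $\ell_j\le\rho_j^2$. Summing over tasks,
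$$R_{Bayes}(l)-R_{Bayes}(\infty)\asymp l^{-\gamma}. \tag{2}$$
This is the form that Shi et al. fit to natural text.

### 2.3 Approximation Loss with Context Length: a Search Cost Perspective

**Hidden slots.** Start with no arguments of $g$, and repeatedly add any Fourier set that brings fewer than $k$ new ones. By the definition of the leap, some arguments are never added. Number these $1,\dots,h$ and call them the hidden slots. Every Fourier set contains either no hidden slot or at least $k$ of them.

**The search problem.** Take a set $\mathcal J$ of $m$ tasks and $h$ disjoint **pools** of $m+n$ visible positions each, where $n\ge1$. Independently for each $r\le h$, place the $r$-th needles of these tasks in pool $r$ by a uniformly random injection. Their other needles have fixed visible positions outside the pools. All other tasks are fixed.

**Protocols.** We prove the lower bound for a model stronger than learners. The dataset is split into fixed blocks, each held by one player. The players share a seed and write at most $Q$ bits on a blackboard, in any number of rounds. The predictor is a function of the seed and the transcript $\Pi$.

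Only two properties are used. Given the seed, $\Pi$ takes at most $2^Q$ values, and each of its level sets is a product over blocks.

**Theorem 1 (Search cost).** *Fix $\varepsilon>0$ and let $M\ge\max\{D,l\}$ be sufficiently large. Consider the search problem with arbitrary frequencies and arbitrary strengths in $(0,1]$. Suppose $\rho_j\le\rho$ and $p_j\rho_j^2\le u\le1$ for $j\in\mathcal J$, and each block has at most $\lceil1/u\rceil$ examples. If*
$$Du\le4^{-s-3}\qquad\text{or}\qquad Q\le M^{-\varepsilon}\,m\min\{n^k,\;n/\rho^2\},$$
*then*
$$\frac1m\sum_{j\in\mathcal J}\frac{\mathbb E\,\ell_j}{\rho_j^2}\ge\frac\kappa8 .$$

The two terms in the minimum correspond to two strategies. One keeps a counter for each of $n^k$ candidates. The other stores about $\rho^{-2}$ raw examples of $n$ bits each. No protocol improves polynomially on the better of the two, even by handling many tasks jointly.

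The next statement turns these strategies into learners. Write
$$w(n,J)=\min\{n^k,\;nJ^\beta\}.$$

**Proposition 2 (Matching learners).** *There is a constant $K$ with the following property. Let $J\ge1$, $BJ\le n\le l\le M$ and $w=w(n,J)$. Suppose*
$$\min\{D,T\}\ge KJ^{1+\gamma}\log M,\qquad N\ge Kw\log M,\qquad NT\ge KJ^{2+\gamma}w\log^2M .$$
*Then one learner achieves $\mathbb E\mathcal L\lesssim J^{-\gamma}$ on every source. If $n=l$, it can be taken order-blind.*

## 3 Deduction: Optimal Context Length

Let $M=\max\{C,l\}$. We write $X\approx Y$ if, for each $\varepsilon>0$, we have $M^{-\varepsilon}\le X/Y\le M^\varepsilon$ once $M$ is large, uniformly in the other variables. Put
$$\sigma=\min\{\beta,\;k-1\}.$$

Let $\mathcal L^{\rm all}(C,D,l)$ be the infimum, over learners with $NT\le C$, of the worst-case expected loss over sources.

**Theorem 3 (Scaling law for all learners).**
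$$\mathcal L^{\rm all}(C,D,l)\;\approx\;l^{-\gamma}+D^{-\gamma/(1+\gamma)}+C^{-\gamma/(3+\gamma+\sigma)} .$$

This curve flattens and does not rise, because a learner that knows the order of positions can discard the distant ones.

For order-blind learners we obtain a law for each individual source. Let $\mathcal L_S^{\rm blind}(C,D,l)$ be the infimum of the expected loss on $S$ over order-blind learners with $NT\le C$. The learner may be designed for this particular $S$.

Call a position $i\le l$ **idle at length $l$** if none of the functions $\mathbb E[y\mid\tau=j,x_1,\dots,x_l]$ depends on $x_i$.

**Theorem 4 (Scaling law for order-blind learners).** *Suppose one of the following holds:*

*(a) $\beta=0$, and no position is the farthest needle of more than $B$ tasks;*

*(b) the tuples $S_j$ are pairwise disjoint, and at every length $l$ at least $l/2$ positions are idle.*

*Then*
$$\mathcal L^{\rm blind}_S(C,D,l)\;\approx\;l^{-\gamma}+D^{-\gamma/(1+\gamma)}+\min\left\{1,\ \Big(\frac{l^k}{C}\Big)^{\frac{\gamma}{2+\gamma}},\ \Big(\frac lC\Big)^{\frac{\gamma}{2+\gamma+\beta}}\right\}.$$

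Case (a) allows overlapping tasks and needs no idle positions. Case (b) allows every $\beta$, and every position can still belong to a task. For example, take two-bit parity and let $S_j$ consist of $4j$ and the $j$-th positive integer not divisible by $4$. A needle is then idle until its partner becomes visible.

**Corollary 5 (Optimal context length).** *Under the assumptions of Theorem 4, put*
$$l^*=C^{1/(3+\gamma+\sigma)},$$
*and suppose $D\ge(l^*)^{1+\gamma}$. Up to $\approx$, the order-blind loss falls as $l^{-\gamma}$ until $l^*$, and then rises polynomially until $l=C$. Every minimizing context length is $l^*C^{o(1)}$ as $C\to\infty$.*

At $l^*$ the two theorems agree. Thus an order-blind learner with a well-chosen context length attains the best exponent available to any learner.

## 4 The Law on Position-Weighted Multitask Sparse Parity

In the synthetic data of Shi et al., each task is the XOR of two bits. Every position from the eleventh onward is the farthest needle of two tasks. Continuing this layout indefinitely, with power-law frequencies, gives case (a) with $B=11$, however the nearer needles are placed. Four points follow.

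- **Point 1. Relevant context hurts.** For $l\le C$,
$$\mathcal L_S^{\rm blind}\approx l^{-\gamma}+D^{-\gamma/(1+\gamma)}+(l/C)^{\gamma/(2+\gamma)}. \tag{3}$$

- **Point 2. The optimum grows with both the dataset and the model.** Train an order-blind learner for one epoch with $N=\lceil D^\theta\rceil$ bits, where $\frac1{2+\gamma}<\theta\le\frac2{1+\gamma}$. For the best such learner, the optimal context length is $\approx(ND)^{1/(3+\gamma)}$.

- **Point 3. Limited data alone does not force a polynomial rise.** If $C\ge l\,D^{(2+\gamma)/(1+\gamma)}$, the last term of (3) is at most the second, which does not depend on $l$.

- **Point 4. Reordering the data does not remove the rise.** Let an order-blind learner choose which example to read at each step. This includes reshuffling between epochs. With $M=\max\{C,D,l\}$, its loss is still at least $M^{-o(1)}\min\{1,(l/C)^\gamma\}$.

## 5 Conclusion and Discussions

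### 5.1 Conclusion

On position-weighted tasks, the best achievable loss is governed by three terms: unseen context, unseen examples, and the cost of searching the context. The third term caps the useful context of every learner, in the worst case over sources. For order-blind learners it also makes a longer context harmful. The exponent of the optimal length depends on the decay of the Bayes Risk and, when signals are weak, on the leap of the rule.

### 5.2 Limitations and Future Work

The data have independent context tokens and one label per context. Autoregressive text reuses a context for many labels, and its exponents may differ. Causal masks and rotary embeddings break order-blindness, so only Theorem 3 covers models that use them.

The product $NT$ does not measure the operations of sparsely activated models. Our matching learners are not gradient methods, and one of their steps may need more than $O(N)$ operations. We do not determine the exact exponents for reshuffled epochs, or for a prescribed $N$ below the range of Proposition 2.

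## References

- Abbe, Boix-Adserà (2022). On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS.
- Abbe, Boix-Adserà, Misiakiewicz (2023). SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT.
- Alon, Matias, Szegedy (1996). The space complexity of approximating the frequency moments. STOC.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC.
- Braverman, Garg, Li, Wang, Woodruff, Zhang (2024). A new information complexity measure for multi-pass streaming with applications. STOC.
- Brown, Bun, Smith (2022). Strong memory lower bounds for learning natural models. COLT.
- Cagnetta, Raventós, Ganguli, Wyart (2026). Deriving neural scaling laws from the statistics of natural language. arXiv:2602.07488.
- Dagan, Shamir (2018). Detecting correlations with little memory and communication. COLT.
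- Dudeja, Hsu (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.
- Göös, Watson (2016). Communication complexity of set-disjointness for all probabilities. Theory of Computing.
- Hutter (2021). Learning curve theory. arXiv:2102.04074.
- Jayram (2009). Hellinger strikes back. RANDOM.
- Joshi, Misiakiewicz, Srebro (2024). On the complexity of learning sparse functions with statistical and gradient queries. NeurIPS.
- Kol, Raz, Tal (2017). Time-space hardness of learning sparse parities. STOC.
- Michaud, Liu, Girit, Tegmark (2023). The quantization model of neural scaling. NeurIPS.
- Ng (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML.
- Shamir (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS.
- Shi, Ma, Liu, Zhao, Hwang, Li (2025). Intrinsic entropy of context length scaling in LLMs. arXiv:2502.01481; ICLR 2026.
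- Tropp (2012). User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics.
- Uzunoglu, Van Durme, Khashabi (2026). Context scaling is no free lunch. arXiv:2608.12218.
- Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
- *An optimal memory lower bound for learning parity with noise.* arXiv:2612.49123.

## A Two Information Inequalities

A quantity is **negligible** if it is eventually smaller than every fixed power of $1/M$. Put
$$v=\log M/\sqrt{\log\log M}.$$
Then $e^{O(v)}=M^{o(1)}$. By the Chernoff bound, a sum of independent $[0,1]$ variables with total mean $O(1)$ exceeds $v$ with probability at most $(O(1)/v)^v$, which is negligible.

We repeatedly use that, for independent $X_i$,
$$\sum_iI(X_i;\Pi)\le I((X_i)_i;\Pi)\le H(\Pi). \tag{4}$$
We also use two published results.

- **Talagrand's convex concentration** (Vershynin, 2018, Theorem 5.2.16). If $F:\mathbb R^c\to\mathbb R$ is convex and $L$-Lipschitz, and $z$ is uniform on $\{\pm1\}^c$, then $\log\mathbb Ee^{t(F(z)-\mathbb EF(z))}\le K_0t^2L^2$ for all real $t$. The constant $K_0$ is absolute.
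- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). Let $X_t$ be independent positive semidefinite $d\times d$ matrices with $\|X_t\|\le R_0$ and $\|\sum_t\mathbb EX_t\|\le\mu_0$. Then $\Pr(\|\sum_tX_t\|\ge x)\le de^{-x/R_0}$ for $x\ge e^2\mu_0$.

**Lemma A.1 (Adding up the blocks).** *Let $E_1,E_2,\dots$ be finitely many independent inputs. Let $\Pi$ be a finite-valued function of them whose level sets are products. Let $\Lambda_i\ge0$ be a bounded function of $E_i$ with mean one. Put*
$$\xi_i=\mathbb E[\Lambda_i\mid\Pi]-1,\qquad V=\sum_i\mathbb E\xi_i^2 .$$
*Reweighting the inputs by $\prod_i\Lambda_i$ changes the law of $\Pi$ by at most $5\sqrt V$ in total variation.*

*Proof.* The inputs remain independent given $\Pi$. Hence the likelihood ratio of $\Pi$ is $\prod_i(1+\xi_i)$, and for $i\ne i'$,
$$\mathbb E\,\xi_i\xi_{i'}=\mathbb E(\Lambda_i-1)(\Lambda_{i'}-1)=0 .$$
We claim that
$$\Big(1-\prod_i(1+\xi_i)\Big)_+\le\Big|\sum_i\xi_i\Big|+4\sum_i\xi_i^2 .$$
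If some $|\xi_i|>1/2$, the right side exceeds one. Otherwise $\log(1+\xi_i)\ge\xi_i-\xi_i^2$, so the product is at least $1+\sum\xi_i-\sum\xi_i^2$.

Taking expectations bounds the total variation by $\sqrt V+4V$. It is also at most one, and the lemma follows. ∎

**Lemma A.2 (Evidence per bit).** *Fix $\varepsilon>0$, let $M$ be large, and let $n\le M$. Let $\phi_1,\dots,\phi_c:\{\pm1\}^h\to[0,\infty)$ have mean one and no Fourier terms of degrees $1,\dots,k-1$. Suppose $|\phi_t-1|\le\delta$ and $c\delta^2\le4^{s+1}v$.*

*Let $U=(U^1,\dots,U^h)$ consist of $c\times n$ matrices of independent uniform signs. For $a\in[n]^h$ put*
$$\Lambda_a=\prod_{t\le c}\phi_t(U^1_{t,a_1},\dots,U^h_{t,a_h}).$$
*Then every finite-valued random variable $\Pi$ satisfies*
$$\operatorname*{avg}_a\ \mathbb E\big(\mathbb E[\Lambda_a\mid\Pi]-1\big)^2\le M^\varepsilon\Big(\frac1{n^k}+\frac{\delta^2}n\Big)I(U;\Pi)+M^{-2}.$$

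*Proof.* **Step 1. Reduction to one column.** Define
$$\Lambda_a^r=\mathbb E[\Lambda_a\mid U^1,\dots,U^r],\qquad Y_a^r=\mathbb E[\Lambda^r_a\mid\Pi,U^{<r}]-\Lambda_a^{r-1}.$$
Since $\Lambda_a^0=1$, telescoping gives $\mathbb E[\Lambda_a\mid\Pi]-1=\sum_r\mathbb E[Y_a^r\mid\Pi]$. The left side of the lemma is therefore at most $h\sum_r\operatorname{avg}_a\mathbb E(Y_a^r)^2$.

Fix $r$ and $a_r$. Let $z\in\{\pm1\}^c$ be column $a_r$ of $U^r$, and let $b=(a_1,\dots,a_{r-1})$. We will show that
$$\operatorname*{avg}_b\ \mathbb E(Y^r_a)^2\le M^{\varepsilon/2}(n^{1-k}+\delta^2)\,I(z;\Pi\mid U^{<r})+M^{-3}. \tag{5}$$
This suffices. By (4), the information term averages over $a_r$ to at most $I(U^r;\Pi\mid U^{<r})/n$. By the chain rule, these quantities sum over $r$ to $I(U;\Pi)/n$.

Let $\nu$ be the law of $z$ given $(\Pi,U^{<r})$, and let $\mu$ be uniform. Then
$$Y_a^r=\mathbb E_\nu\Lambda_a^r-\mathbb E_\mu\Lambda_a^r,\qquad \mathbb E\,\mathrm{KL}(\nu\|\mu)=I(z;\Pi\mid U^{<r}).$$

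**Step 2. Strong signal.** Suppose $\delta>1/4$, so that $c=O(v)$. A nonnegative function of $h$ signs with mean one is at most $2^h$. Hence $0\le\Lambda^r_a\le2^{hc}=M^{o(1)}$, and Pinsker's inequality gives (5). From now on, assume $\delta\le1/4$.

**Step 3. Truncation.** Averaging each $\phi_t$ over its last $h-r$ arguments gives
$$\Lambda^r_a=\prod_t\big(\bar\phi_t(b)+z_td_t(b)\big).$$
Here $\bar\phi_t$ and $d_t$ are fixed functions of $r-1$ signs, evaluated at $(U^1_{t,b_1},\dots,U^{r-1}_{t,b_{r-1}})$. They satisfy $|\bar\phi_t\pm d_t-1|\le\delta$, so $|d_t|\le\delta$. Moreover, $d_t$ has no Fourier term of degree below $k-1$.

We can thus write $\Lambda_a^r=\exp(\zeta_b+\langle\theta_b,z\rangle)$, where $\zeta_b$ does not depend on $z$ and
$$\theta_{b,t}=\tfrac12\log\frac{\bar\phi_t(b)+d_t(b)}{\bar\phi_t(b)-d_t(b)},\qquad|\theta_{b,t}-d_t(b)|\le\delta^2 .$$
The last bound uses $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$.

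Let $\lambda=M^{\varepsilon/8}$. Let $\psi$ equal the exponential up to $\log\lambda$, and continue along its tangent line afterwards. Then $\psi$ is convex and $\lambda$-Lipschitz, and $0\le\psi\le\exp$. Put
$$\tilde\Lambda_b=\psi(\zeta_b+\langle\theta_b,z\rangle),\qquad\tilde Y_b=\mathbb E_\nu\tilde\Lambda_b-\mathbb E_\mu\tilde\Lambda_b .$$

The factors of $\Lambda_a^r$ are independent, have mean one, and lie within $\delta$ of one. Using $x\le e^{x-1}$ and Hoeffding's lemma, for each fixed $q\ge2$,
$$\mathbb E(\Lambda^r_a)^q\le e^{q^2c\delta^2/2}=M^{o(1)}. \tag{6}$$
The difference $Y^r_a-\tilde Y_b$ is an orthogonal projection of $\Lambda_a^r-\tilde\Lambda_b$. Its second moment is therefore at most
$$\mathbb E\big[(\Lambda_a^r)^2\,\mathbf 1\{\Lambda^r_a>\lambda\}\big]\le\lambda^{2-q}M^{o(1)} .$$
As $q$ is arbitrary, this is negligible. It remains to bound $\tilde Y_b$.

**Step 4. Concentration.** Fix $U^{<r}$, and let $\Theta$ be the matrix with columns $\theta_b$. For a unit vector $\eta$, split $F(z)=\sum_b\eta_b\tilde\Lambda_b$ according to the sign of $\eta_b$. This writes $F$ as a difference of two convex functions, each with gradient norm at most $\lambda\|\Theta\|$. Convex concentration and Cauchy–Schwarz give
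$$\log\mathbb E_\mu e^{t(F-\mathbb E_\mu F)}\le4K_0t^2\lambda^2\|\Theta\|^2 .$$
By the Donsker–Varadhan inequality,
$$t(\mathbb E_\nu F-\mathbb E_\mu F)\le\mathrm{KL}(\nu\|\mu)+4K_0t^2\lambda^2\|\Theta\|^2 .$$
Optimizing over $t$ and $\eta$ yields
$$\sum_b\tilde Y_b^2\lesssim\lambda^2\|\Theta\|^2\,\mathrm{KL}(\nu\|\mu). \tag{7}$$

**Step 5. The norm of $\Theta$.** The vectors $\mathbf d_t=(d_t(b))_b$ are independent over $t$, and $\|\mathbf d_t\|^2\le\delta^2n^{r-1}$. For a unit vector $\eta$, orthogonality of monomials and Cauchy–Schwarz give
$$\mathbb E\langle\eta,\mathbf d_t\rangle^2=\sum_{A\subseteq[r-1]}\hat d_t(A)^2\sum_{b_A}\Big(\sum_{b_{A^c}}\eta_b\Big)^2\le\sum_A\hat d_t(A)^2\,n^{r-1-|A|}\le\delta^2n^{r-k}.$$
The last inequality is where the leap enters.

Apply matrix Chernoff to the matrices $\mathbf d_t\mathbf d_t^\top$, whose dimension is at most $M^h$. Outside an event of negligible probability,
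$$\Big\|\sum_t\mathbf d_t\mathbf d_t^\top\Big\|\le e^2c\delta^2n^{r-k}+\delta^2n^{r-1}\log^2M .$$
The matrix with entries $\theta_{b,t}-d_t(b)$ has squared Frobenius norm at most $c\delta^4n^{r-1}$. Since $c\delta^2=O(v)$, outside the same event,
$$\|\Theta\|^2\lesssim n^{r-1}(n^{1-k}+\delta^2)\log^2M .$$

Insert this bound in (7), divide by $n^{r-1}$, and take expectations. The exceptional event contributes a negligible amount by Cauchy–Schwarz, because (6) gives $\mathbb E\tilde Y_b^4\le M^{o(1)}$. This proves (5). ∎

## B Derivation for the Search Cost

We prove Theorem 1 by comparing two sources through an intermediate law in which both sets of needles predict the label.

**Step 1. A decoy.** Draw $S$ from the search problem and $j$ uniformly from $\mathcal J$. Each pool has $n$ **free** positions, used by no task of $\mathcal J$. Choose one uniformly from each pool, and index this choice by $a\in[n]^h$. Let $S'$ be $S$ with the hidden slots of task $j$ moved to the chosen positions. Then $(j,S,S')$ and $(j,S',S)$ have the same law.

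Let $\bar g$ be the average of $g(x_{S_j})$ over its hidden slots. It is the same function for $S$ and $S'$. Let $P_S$ be the law of an example under $S$. Define $P^*$ to agree with $P_S$, except that given task $j$ the density of $(x,y)$ with respect to the uniform law is
$$\frac{\big(1+\rho_jy\,g(x_{S_j})\big)\big(1+\rho_jy\,g(x_{S'_j})\big)}{1+\rho_jy\,\bar g(x)} .$$
Where the denominator vanishes, both factors in the numerator vanish, and we set the density to zero. This expression is symmetric in $S$ and $S'$.

On task $j$, its ratio to $P_S$ is
$$\phi=1+\frac{\rho_jy\,\big(g(x_{S'_j})-\bar g(x)\big)}{1+\rho_jy\,\bar g(x)} .$$
View $\phi$ as a function of the $h$ decoy bits, with everything else fixed. It is nonnegative, has mean one, and has no terms of degrees $1,\dots,k-1$. Under $P_S$ the decoy bits are independent of the rest of the example, so $P^*$ is a probability law.

Also $|\phi-1|\le\delta_j:=2^{h+1}\rho_j$. Indeed, $|\phi-1|\le4\rho_j$ if $\rho_j\le1/2$, and $0\le\phi\le2^h$ always.

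**Step 2. Reduction to closeness.** Let $\Delta$ be the total variation distance between the laws of (seed, $\Pi$) under $P_S$ and under $P^*$. It suffices to prove $\mathbb E\Delta\le1/4$.

To see this, let $\Delta'$ be the corresponding distance between $P_S$ and $P_{S'}$. Symmetry and the triangle inequality give $\mathbb E\Delta'\le1/2$. Moreover,
$$\|g(x_{S_j})-g(x_{S'_j})\|^2=2\|g(x_{S_j})-\bar g\|^2\ge2\kappa .$$
By (1), the losses of any one predictor on task $j$ under $S$ and $S'$ sum to at least $\kappa\rho_j^2/2$. Integrating over the common part of the two laws gives
$$\mathbb E_S\ell_j+\mathbb E_{S'}\ell_j\ge(1-\Delta')\,\kappa\rho_j^2/2 .$$
Dividing by $\rho_j^2$ and averaging gives the theorem.

**Step 3. Few examples.** Suppose $Du\le4^{-s-3}$. The $\chi^2$ divergence of the $P^*$ dataset from the $P_S$ dataset is at most
$$(1+p_j\delta_j^2)^D-1\le e^{1/16}-1<1/4 .$$
Hence $\Delta\le\frac12\sqrt{\chi^2}\le1/4$.

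**Step 4. Few bits.** Let $U_{j,i}$ be the bits at free positions in the task-$j$ examples of block $i$, for $j\in\mathcal J$. Let $W$ consist of $S$, the seed, and the entire dataset apart from these bits.

Under $P_S$, given $W$, all these bits are independent and uniform. Under $P^*$, the law of $W$ is unchanged, and the bits are reweighted by $\prod_i\Lambda_{j,i,a}$. Here $\Lambda_{j,i,a}$ is the product of $\phi$ over the $c_{j,i}$ examples of task $j$ in block $i$.

Each $c_{j,i}\rho_j^2$ is a sum of independent $[0,1]$ variables with total mean at most $2$. There are at most $M^2$ pairs $(j,i)$. So, except with negligible probability, $c_{j,i}\rho_j^2\le v$ for all of them.

Fix such a $W$. Lemma A.1 bounds the conditional total variation by $5\sqrt{V_{j,a}}$, where
$$V_{j,a}=\sum_i\mathbb E\big(\mathbb E[\Lambda_{j,i,a}\mid\Pi]-1\big)^2 .$$
Apply Lemma A.2 with $\varepsilon/2$ to each pair $(j,i)$:
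$$\operatorname*{avg}_{j,a}V_{j,a}\lesssim M^{\varepsilon/2}\Big(\frac1{n^k}+\frac{\rho^2}n\Big)\frac1m\sum_{j,i}I(U_{j,i};\Pi)+\frac D{M^2}.$$
By (4), the sum is at most $Q$. The assumption on $Q$ makes the right side $O(M^{-\varepsilon/2}+M^{-1})$. Jensen's inequality now gives $\mathbb E\Delta=o(1)$. ∎

## C Derivation for Sources without Idle Positions

When every position is used by some task, we exchange a near position with a far one. Order-blindness is defined for protocols exactly as for learners.

**Proposition C.1.** *Assume case (a) of Theorem 4. There is $c_1>0$ such that the following holds for each $\varepsilon>0$ and all large $M\ge\max\{D,l\}$. Let $l\ge4BJ$, and consider an order-blind protocol with blocks of at most $\lceil1/u_J\rceil$ examples. If $Du_J\le c_1$ or $Q\le M^{-\varepsilon}Jl$, then*
$$\frac1J\sum_{J<j\le2J}\mathbb E\,\ell_j\ge\frac\kappa{16}.$$

*Proof.* **Step 1. Choosing the pair.** Draw $j$ uniformly from $(J,2J]$ and set $a=\max S_j$, so that $J/B\le a\le l/2$. Draw $b$ uniformly from $(l/2,l]$. Each value of $a$ has probability at most $B/J$, and each pair $(a,b)$ has probability at most $2B/(Jl)$.

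Let $\pi(i)$ be the total frequency of tasks that use position $i$. For $x>0$,
$$\sum_{i\ge x}\pi(i)\le s\sum_{j'\ge x/B}p_{j'}\lesssim x^{-\gamma}.$$
Hence $\mathbb E[\pi(a)+\pi(b)]\lesssim u_J$. For a suitable constant $K_1$, with probability at least $9/10$ the pair is **light**, meaning $\pi(a)+\pi(b)\le K_1u_J$.

**Step 2. A symmetric law.** An example is **touched** if its task uses $a$ or $b$. Define $P^*$ by reweighting each touched example by $1+x_ax_b$.

Under $P^*$, touched examples have $x_a=x_b$, and the labels of other examples ignore both positions. Thus $P^*$ is invariant under exchanging $a$ and $b$. By order-blindness, so is the law of the predictor trained on it.

The exchange moves $g(x_{S_j})$ by squared distance at least $2\kappa$. By (1), the task-$j$ losses of a predictor and of its exchanged version, both evaluated on $S$, sum to at least $\kappa/2$. So $\ell_j\ge\kappa/4$ with $P^*$-probability at least $1/2$. With $\Delta$ defined as in Appendix B, it again suffices to show $\mathbb E\Delta\le1/4$.

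**Step 3. Few examples.** Take $c_1=1/(10K_1)$ and suppose $Du_J\le c_1$. For a light pair, $\Delta$ is at most the probability that some example is touched, which is at most $1/10$. Hence $\mathbb E\Delta\le1/5$.

**Step 4. Few bits.** Condition on the seed and all task indices, whose law is the same under $P_S$ and $P^*$. For $a\le l/2<b\le l$, let $\Lambda_{a,b,i}$ be the product of $1+x_ax_b$ over the touched examples in block $i$.

Call $(a,b,i)$ **regular** if there are at most $v$ such examples. For a light pair, all blocks are regular except with negligible probability. For a regular triple, $0\le\Lambda_{a,b,i}\le2^v$, so Pinsker's inequality gives
$$\mathbb E\big(\mathbb E[\Lambda_{a,b,i}\mid\Pi]-1\big)^2\le4^v\,I(\Lambda_{a,b,i};\Pi).$$

To sum these terms, choose independently in every example a uniformly random needle, its **anchor**. Multiply the anchor bit by each other visible bit of that example. For any fixed choice of anchors, all the resulting products are independent signs.

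Call a triple **anchored** if each of its touched examples has anchor $a$ or $b$. The variables $\Lambda_{a,b,i}$ of distinct anchored triples depend on disjoint sets of these signs. By (4), their informations sum to at most $Q$. A regular triple is anchored with probability at least $s^{-v}$. Averaging over anchors gives
$$\sum_{\text{regular}}I(\Lambda_{a,b,i};\Pi)\le s^vQ .$$

Consequently, the average of $V$ from Lemma A.1, restricted to pairs whose blocks are all regular, is at most
$$\frac{2B(4s)^vQ}{Jl}=o(1).$$
Therefore $\mathbb E\Delta\le1/10+o(1)$. ∎

## D Derivation for the Matching Learners

We prove Proposition 2. All needles of the tasks $j\le J$ lie in $[n]$.

**Step 1. One task.** Take $s+1$ batches of $c_j=\lceil K_2\rho_j^{-2}\log M\rceil$ examples of task $j$. In each batch, and for each $A\subseteq[n]$ with $|A|\le s$, consider the empirical mean of $y\chi_A(x)/\rho_j$. Round it to the nearest number that is zero or a Fourier coefficient of $g$.

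For large $K_2$, Hoeffding's inequality and a union bound show that all rounded values equal the true coefficients of $x\mapsto g(x_{S_j})$, except with probability $M^{-\gamma-1}$. There are two ways to use this.

- *Storing.* Keep the first $n$ bits and the label of each example in one batch, then compute all coefficients. This uses $O(nJ^\beta\log M)$ bits.
- *Counting.* Maintain the set of needles found so far. In each batch, keep counters only for those $A$ with at most $k$ positions outside this set. Then add to the set every such $A$ with a nonzero coefficient. By the definition of the leap, each batch finds a new needle until all are known, so the last batch sees every nonzero coefficient. Abort if more than $s$ positions are found. This uses $O(n^k\log M)$ bits.

Use the cheaper method, at a cost of $O(w\log M)$ bits. Record a tuple $\hat S_j$ that has the computed coefficients, or an arbitrary tuple on failure. All records together take $O(J\log M)=O(w\log M)$ bits.

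**Step 2. Scheduling.** Put
$$D_0=\Big\lceil2(s+1)\max_{j\le J}c_j/p_j\Big\rceil=O(J^{1+\gamma}\log M).$$
For large $K$ we have $D_0\le D$, so any $D_0$ consecutive steps read distinct examples. By the Chernoff bound, they contain the required $(s+1)c_j$ examples of task $j$, except with probability $M^{-\gamma-1}$.

Process the tasks in groups of size $\Theta(N/(w\log M))$, spending $D_0$ steps on each group. The total number of steps is $D_0+O(D_0Jw\log M/N)$. For large $K$, this is at most $T$.

**Step 3. Prediction.** Set $f_j=(1-J^{-\gamma}/2)\,\rho_jg(x_{\hat S_j})$ for $j\le J$, and $f_j=0$ otherwise.

A correctly learned task has $\ell_j\le-\log(1-J^{-\gamma}/2)\le J^{-\gamma}$. A failed task has $\ell_j\le\log(4J^\gamma)$, and each task fails with probability at most $2M^{-\gamma-1}$. Tasks beyond $J$ contribute at most $\sum_{j>J}u_j\lesssim J^{-\gamma}$. Hence $\mathbb E\mathcal L\lesssim J^{-\gamma}$.

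The argument holds for any placement of the needles in $[n]$. If $n=l$, draw a uniform permutation from the seed and apply it to all contexts, in training and in prediction. This makes the learner order-blind and preserves the bound. ∎

## E Derivation for the Scaling Laws

We prove Theorems 3 and 4 together. Define
$$G(J)=J^{2+\gamma}\,w(J,J)\ \ \text{for Theorem 3},\qquad G(J)=J^{2+\gamma}\,w(l,J)\ \ \text{for Theorem 4}.$$
Let $J_C>0$ solve $G(J_C)=C$. In the two cases, respectively,
$$J_C=C^{1/(3+\gamma+\sigma)},\qquad J_C=\max\big\{(C/l^k)^{1/(2+\gamma)},\ (C/l)^{1/(2+\gamma+\beta)}\big\}.$$
Put $J_*=\min\{l,D^{1/(1+\gamma)},J_C\}$. Both theorems assert that the loss is $\approx\min\{1,J_*^{-\gamma}\}$. Fix $\varepsilon>0$ and let $M$ be large.

**Step 1. Upper bounds.** Let $J=\lfloor M^{-\varepsilon}J_*\rfloor$. If $J=0$, predict zero. Otherwise apply Proposition 2, with $n=BJ$ for Theorem 3 and $n=l$ for Theorem 4, and with
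$$T=\lceil KJ^{1+\gamma}\log M\rceil,\qquad N=\lceil KJ\,w(n,J)\log M\rceil .$$
Then $BJ\le l$, $T\le D$ and $NT=O(G(J)\log^2M)\le C$. In either case the loss is $O(M^{\gamma\varepsilon})\min\{1,J_*^{-\gamma}\}$.

**Step 2. Learners as protocols.** Fix an integer $J\ge1$. Discard unread examples, leaving $D'=\min\{D,T\}\le M$. Split these into consecutive blocks of $\lceil1/u_J\rceil$ examples, the last possibly shorter. Write the state on the blackboard at the end of each block in each epoch, and at the end of training. This is a protocol with
$$Q\le N\lceil T/D'\rceil\lceil D'u_J\rceil .$$
Let $c_2=\min\{c_1,4^{-s-3}\}$. Then
$$D'u_J\le c_2\qquad\text{or}\qquad Q\lesssim Cu_J. \tag{8}$$

**Step 3. Lower bounds.** We claim that the loss is $\gtrsim J^{-\gamma}$ whenever
$$l<4BJ,\qquad\text{or}\qquad Du_J\le c_2,\qquad\text{or}\qquad C\le M^{-\varepsilon}G(J). \tag{9}$$
The first case is (2), so assume $l\ge4BJ$. Take $\mathcal J=(J,2J]$, $m=J$, $u=u_J$ and $\rho=\rho_J$. By (8), either $D'u\le c_2$ or $Q\lesssim M^{-\varepsilon}Jw$, where $w$ is $w(J,J)$ or $w(l,J)$ respectively.

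*Theorem 3.* Take $s$ consecutive intervals of length $2J$, starting after position $2J$. Use the first $h$ as pools, so that $n=J$. Put each remaining slot at the first point of its own interval. These positions lie in $(2J,4sJ]$, so they are visible and obey the constraint on $\max S_j$. Give every other task the tuple $(j,\dots,j+s-1)$. Every outcome is a valid source, and Theorem 1 applies with $\varepsilon/2$.

*Theorem 4(a).* Proposition C.1 applies with $\varepsilon/2$, since $w(l,J)=l$.

*Theorem 4(b).* All tasks of $\mathcal J$ are fully visible. Form pool $r$ from their $r$-th needles and $n=\lfloor l/(2s)\rfloor$ idle positions, keeping the pools disjoint. The visible label law of every other task ignores the pools.

Permute each pool uniformly and independently. The permuted data are distributed as in the search problem. By order-blindness, this does not change $\mathbb E\ell_j$ for $j\in\mathcal J$. Theorem 1 applies with $\varepsilon/2$.

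In all three cases the loss is at least $u_{2J}\cdot J\kappa/16\gtrsim J^{-\gamma}$, which proves the claim.

Finally, $J=\lceil M^\varepsilon J_*\rceil$ satisfies (9). So the loss is $\gtrsim M^{-\gamma\varepsilon}\min\{1,J_*^{-\gamma}\}$. As $\varepsilon$ is arbitrary, both theorems follow. ∎

**Proof of Corollary 5.** In Theorem 4, $J_C$ equals $l^*$ at $l=l^*$. It decreases at least as fast as $l^{-1/(2+\gamma+\beta)}$, and it equals one at $l=C$. This gives the stated shape and locates the minimizers among $l\le C^2$. For $l>C^2$, condition (9) holds with $J=1$ and $\varepsilon=1/2$, so the loss is bounded below by a constant. ∎

**Proof of the points in Section 4.** Points 1 and 3 are substitutions in Theorem 4.

For Point 2, the lower bound in (3) holds with $C=ND$. The range of $\theta$ ensures that $l^*\lesssim D^{1/(1+\gamma)}$ and that $l^*$ is polynomially smaller than $N$. Proposition 2 therefore applies with the given $N$, with $T=D$, $n=l=\lceil l^*\rceil$ and $J=\lfloor M^{-\varepsilon}l^*\rfloor$. This attains the minimum of (3) up to $\approx$. The lower bounds exclude all polynomially different lengths, as in Corollary 5.

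For Point 4, give each example to its own player and write every state on the blackboard, so that $Q\le C$. Take $J=\lceil M^\varepsilon C/l\rceil$. Apply (2) if $l<4BJ$, and Proposition C.1 otherwise. ∎

## F Related Work

### F.1 Related Theories for Scaling Laws

The position-weighted data and the question of an optimal context length are due to Shi et al. (2025). The data term $D^{-\gamma/(1+\gamma)}$ is the law of Hutter (2021) and Michaud et al. (2023). Cagnetta et al. (2026) derive a data-limited prediction horizon from token correlations, assuming fast learning inside that horizon. These theories do not give lower bounds on compute that hold for all algorithms.

### F.2 Memory and Communication Lower Bounds

The closest results are compared below, for $m$ equally frequent tasks and about $n$ positions. Subpolynomial factors are omitted.

| | Tasks | Rule | Strength | Epochs | Lower bound on $NT$ |
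|---|---|---|---|---|---|
| Dagan and Shamir (2018), Theorem 4 | 1 | order-$k$ correlation | $\rho\lesssim n^{-3k}$ | any | $n^k/\rho^2$ |
| Brown et al. (2022) | $m$ | one needle, agnostic | constant | 1 | $m^2n$ |
| Theorem 1, with the reduction (8) | $m\le n$ | any rule of leap $k$ | any | any | $m^2\rho^{-2}\min\{n^k,n/\rho^2\}$ |

Dagan and Shamir, building on Shamir (2014), relax their restriction on $\rho$ somewhat in an appendix. They describe both the counting and the storing strategy, and leave open the exact range in which their bound holds. For the labelled problem, Theorem 1 places the transition at $\rho\approx n^{-(k-1)/2}$.

Brown et al. conjecture that their bounds extend to many passes. Theorem 1 gives such an extension for their direct sum of one-needle tasks, when $m\le n$ and up to subpolynomial factors. Braverman et al. (2024) develop multi-pass information measures for coin problems and related streaming tasks.

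Dudeja and Hsu (2024) prove weak-signal bounds for tensor problems and parities. Kol et al. (2017) and arXiv:2612.49123 give memory thresholds for a single sparse parity, below which many samples are needed. The laws here also require memory far above such thresholds, shared among many tasks.

Several ingredients are borrowed. The reduction from learners to protocols follows Alon et al. (1996) and Dagan and Shamir. Lemma A.1 plays the role of Jayram's (2009) inequality in Braverman et al. (2016), and of the linearization in Dudeja and Hsu. Measuring information on planted inputs has a precedent in Göös and Watson (2016).

### F.3 Symmetry and the Leap

Using the symmetry of a learning algorithm to prove lower bounds goes back at least to Ng (2004); see also Abbe and Boix-Adserà (2022). The leap is due to Abbe et al. (2023), and Joshi et al. (2024) use variants of it to characterize statistical and gradient query complexity. Theorem 1 shows that, for weak signals, the leap governs the cost for arbitrary update rules as well.
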